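# When is an inertial system with geometric damping a gradient flow? Link with oscillations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the system $\ddot x+\alpha\dot x+\beta\nabla^2\Phi(x)\dot x+\nabla\Phi(x)=0$ in $\mathbb R^n$, with $\alpha>0$ and $\beta\ge0$. For $\Phi$ of class $\mathcal C^\infty$, we prove that it is a Riemannian gradient flow on the whole phase space if and only if $(\alpha+\beta\lambda)^2>4\lambda$ for every eigenvalue $\lambda$ of the Hessian at every critical point. Neither convexity nor nondegeneracy is assumed, and the metric and the energy can be taken analytic when $\Phi$ is. For analytic $\Phi$ we find the leading term of every bounded trajectory. It follows that $\alpha\beta\ge1$ is the exact condition under which, for all analytic $\Phi$, bounded nonconstant trajectories have a limit direction and eventually monotone values. Under this condition, the tail of each such trajectory is the projection of a Euclidean analytic gradient trajectory. Granting the non-oscillation theorem for analytic gradients from a recent preprint, $\alpha\beta\ge1$ is then also the exact condition for all these trajectories to be non-oscillating.

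**Keywords:** Hessian-driven damping, heavy ball with friction, steepest descent, gradient conjecture, non-oscillation.

## 1. Introduction

Let $\Phi:\mathbb R^n\to\mathbb R$ be a function of class $\mathcal C^\infty$, not necessarily convex, and let $\alpha>0$, $\beta\ge0$. To minimize $\Phi$, one may follow the trajectories of

$$\text{(DIN)}\qquad \ddot x(t)+\alpha\dot x(t)+\beta\nabla^2\Phi(x(t))\dot x(t)+\nabla\Phi(x(t))=0 .$$

The case $\beta=0$ is the heavy ball with friction. The geometric damping term was introduced by Alvarez, Attouch, Bolte and Redont (2002) and by Attouch, Bolte and Redont (2002). The second of these papers leads to two questions.

The first concerns structure. It is shown there that eliminating $y$ from the steepest descent of

$$\Psi_{a,b}(x,y)=b^{-2}\Phi(x)+\tfrac12|ax+by|^2$$

gives (DIN) with $\alpha=a^2+b^2$ and $\beta=b^{-2}$. So for $\alpha\beta>1$ this inertial system is a gradient flow. For which $\alpha$, $\beta$ and $\Phi$ does this remain true, if any energy and any Riemannian metric are allowed?

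The difficulty lies at the equilibria. A system with a strict Lyapunov function is a gradient flow away from them (Bárta, Chill and Fašangová, 2012), and nondegenerate equilibria are understood (Brooks and Maas, 2024). At a degenerate equilibrium the linearization does not in general decide. For instance, the planar system $\dot z=-(1+i)|z|^2z$ has a strict Lyapunov function and a zero linear part, but its trajectories spiral, which those of an analytic gradient cannot do. For the heavy ball, a weaker angle condition is known (Bégout, Bolte and Jendoubi, 2015).

In Section 2 we show that for (DIN) the linearization does decide, whatever the critical set of $\Phi$ may be. The system is a gradient flow on all of $\mathbb R^{2n}$ exactly when every equilibrium is overdamped. The starting point is an explicit identity. For $\beta=0$ it belongs to the family of mixed potentials that Brayton and Moser (1964) devised for electrical networks.

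The second question concerns the purpose of geometric damping, which is to suppress oscillations. This has motivated much later work (for example Attouch, Peypouquet and Redont, 2016, and Attouch, Chbani, Fadili and Riahi, 2022), where the effect is supported by integral estimates, quadratic examples and experiments. The closest result is due to Castera (2023). By linearizing at a nondegenerate minimizer, he found the threshold $\alpha\beta=1$ and the interval of eigenvalues that produce spirals. Linearization says nothing about trajectories that converge slowly to a degenerate critical point. There, even for steepest descent, the existence of a limit direction was Thom's gradient conjecture, proved by Kurdyka, Mostowski and Parusiński (2000).

In Section 3 we find the leading term of every bounded trajectory, for analytic $\Phi$ and all $\alpha>0$, $\beta\ge0$. Choi and Hung (2024) obtained an analogous classification for a class of parabolic and elliptic equations. In Section 4 we deduce that linear underdamping is the only obstruction to limit directions and to the eventual monotonicity of $\Phi(x(t))$. We also reduce the complete absence of oscillations for $\alpha\beta\ge1$ to the same property of analytic gradient flows, which is the subject of the preprint *Non-oscillation of real analytic gradient trajectories* (2026). Only Theorem 4.2 depends on that preprint.

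## 2. From (DIN) to steepest descent

Put $H(x)=\nabla^2\Phi(x)$ and $\Gamma(x)=\alpha I+\beta H(x)$. In the variable $z=(x,v)\in\mathbb R^{2n}$, (DIN) reads $\dot z=X(z)$, where

$$X(x,v)=\big(v,\,-\Gamma(x)v-\nabla\Phi(x)\big).$$

A *trajectory* is a solution on $[0,+\infty)$. For a function $F$ on $\mathbb R^{2n}$ we write $\dot F=\langle\nabla F,X\rangle$. The letters $c$ and $C$ denote positive constants.

The set $Z$ of zeros of $X$ consists of the points $(x^*,0)$ with $\nabla\Phi(x^*)=0$. At such a point, an eigenbasis of $H(x^*)$ splits $J=DX(x^*,0)$ into blocks

$$\begin{pmatrix}0&1\\-\lambda&-(\alpha+\beta\lambda)\end{pmatrix},\tag{1}$$

one for each eigenvalue $\lambda$ of $H(x^*)$. The characteristic polynomial of (1) has discriminant

$$\Delta(\lambda)=(\alpha+\beta\lambda)^2-4\lambda .$$

**DEFINITION 2.1** *A critical point $x^*$ of $\Phi$ is* overdamped *if $\Delta(\lambda)>0$ for every eigenvalue $\lambda$ of $H(x^*)$. It is* underdamped *if $\Delta(\lambda)<0$ for at least one of them.*

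For $\beta>0$ we have

$$\Delta(\lambda)=(\beta\lambda+\alpha-2/\beta)^2+4(\alpha\beta-1)/\beta^2 .$$

Hence all critical points are overdamped if $\alpha\beta>1$, and none is underdamped if $\alpha\beta\ge1$. If $\alpha\beta<1$, including the case $\beta=0$, then $\Delta<0$ on a nonempty open interval of positive numbers.

**PROPOSITION 2.1** *Let $H'(x)v$ be the derivative of $H$ in the direction $v$, which is a symmetric matrix. Set*

$$F_0(x,v)=\alpha\Phi(x)+\frac\beta2|\nabla\Phi(x)|^2+2\langle\nabla\Phi(x),v\rangle+\frac12\langle\Gamma(x)v,v\rangle,$$

$$G_0(x,v)=\begin{pmatrix}\Gamma^2-2H-\frac\beta2H'v&\Gamma\\ \Gamma&2I\end{pmatrix}.$$

*Then $G_0X=-\nabla F_0$ on $\mathbb R^{2n}$. At a critical point $x^*$, the matrix $G_0(x^*,0)$ is positive definite if and only if $x^*$ is overdamped.*

*Proof.* By the symmetry of the third derivative of $\Phi$,

$$\nabla_xF_0=\Gamma\nabla\Phi+2Hv+\tfrac\beta2(H'v)v,\qquad \nabla_vF_0=2\nabla\Phi+\Gamma v .$$

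These are the two components of $-G_0X$. At $v=0$, the Schur complement of the block $2I$ is $\frac12\Gamma^2-2H=\frac12\Delta(H)$. ∎

Away from $Z$, the matrix $G_0$ may be indefinite and $F_0$ may increase along trajectories. Both defects can be removed.

**THEOREM 2.1** *Let $\Phi$ be of class $\mathcal C^\infty$, $\alpha>0$ and $\beta\ge0$. The following are equivalent.*

(i) *Every critical point of $\Phi$ is overdamped.*

(ii) *There are a function $F$ and a field $G$ of positive definite symmetric matrices, both of class $\mathcal C^\infty$ on $\mathbb R^{2n}$, such that*

$$X=-G^{-1}\nabla F.\tag{2}$$

(iii) *Equation* (2) *holds with $F$ of class $\mathcal C^1$ and $G$ continuous, symmetric and positive definite.*

*In* (ii) *one can require that $F(x^*,0)=\alpha\Phi(x^*)$ at every critical point, and that $F$ and $G$ be analytic if $\Phi$ is analytic.*

*Proof.* Clearly (ii) implies (iii). Assume (iii) and let $z^*\in Z$. Then

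$$\nabla F(z)=-G(z^*)J(z-z^*)+o(|z-z^*|).$$

Thus $F$ is twice differentiable at $z^*$, and $G(z^*)J$ is symmetric. So $J$ is self-adjoint for a scalar product, and each block (1) is diagonalizable over $\mathbb R$. Such a block is not a multiple of the identity, so its eigenvalues are real and distinct. This is (i).

We now assume (i) and prove (ii) in three steps.

a) *A global Lyapunov function.* For $\beta>0$ we take a multiple of the energy of Alvarez et al. (2002):

$$E=\alpha\Phi+\frac{\alpha\,|v+\beta\nabla\Phi|^2}{2(1+\alpha\beta)},\qquad \dot E=-\frac{\alpha}{1+\alpha\beta}\big(\alpha|v|^2+\beta|\nabla\Phi|^2\big).$$

For $\beta=0$ we perturb the mechanical energy, as Haraux and Jendoubi (1998) do:

$$E=\alpha\big(\Phi+\tfrac12|v|^2+\varepsilon(x)\langle\nabla\Phi,v\rangle\big).$$

Here $\varepsilon$ is smooth and positive, with $|\nabla\varepsilon||\nabla\Phi|+\varepsilon(\|H\|+\alpha^2/2)\le\alpha/2$. A locally finite sum of small bump functions has this property. Differentiation gives

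$$\dot E\le-\tfrac\alpha2\big(\alpha|v|^2+\varepsilon|\nabla\Phi|^2\big).$$

By Proposition 2.1, $G_0$ is positive definite on a closed neighbourhood $V$ of $Z$, and $\dot F_0=-\langle G_0X,X\rangle$. The quantities $|X|^2$ and $|v|^2+|\nabla\Phi|^2$ are comparable on compact sets, and $F_0-E$ is a quadratic form in $(v,\nabla\Phi)$ with continuous coefficients. Hence there are continuous positive functions $m$ and $M$ on $\mathbb R^{2n}$ such that

$$\dot E\le-m|X|^2,\quad |F_0-E|\le M|X|^2\ \text{ on }\mathbb R^{2n},\qquad \dot F_0\le-m|X|^2\ \text{ on }V.\tag{3}$$

b) *Gluing the energies.* Let $(\psi_i)_{i\ge1}$ be a smooth, locally finite partition of unity with compact supports. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,+\infty)$. For $\delta_i>0$ put

$$\chi_i=\psi_i\,\zeta(\delta_i\log|X|),$$

with $\chi_i=\psi_i$ on $Z$. This function is smooth and is supported in $\operatorname{supp}\psi_i\cap\{|X|\le e^{-1/\delta_i}\}$. By compactness, that set lies in $V$ when $\delta_i$ is small.

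The derivative of $\log|X|$ along $X$ is bounded by $\|DX\|$. Therefore $|\dot\chi_i|\le C_i(e^{-1/\delta_i}+\delta_i)$, with $C_i$ independent of $\delta_i$, and we may also arrange that $|\dot\chi_i|\le2^{-i}m/(2M)$.

The function $\chi=\sum\chi_i$ takes values in $[0,1]$, equals $1$ near $Z$ and vanishes outside $V$. By (3), $F_1=\chi F_0+(1-\chi)E$ satisfies

$$\dot F_1=\chi\dot F_0+(1-\chi)\dot E+\dot\chi\,(F_0-E)\le-\tfrac m2|X|^2 .$$

Since $F_1=F_0$ near $Z$, we can write $F_1=F_0+\nu_1|X|^4$ with $\nu_1$ smooth.

By the approximation theorem of Whitney (1934), there is an analytic function $\nu$ for which $|\nu-\nu_1|+|\nabla\nu-\nabla\nu_1|$ is smaller than any prescribed positive continuous function. Put $F=F_0+\nu|X|^4$. Then

$$|\dot F-\dot F_1|\le|\nabla\nu-\nabla\nu_1|\,|X|^5+4|\nu-\nu_1|\,\|DX\|\,|X|^4,$$

so $\nu$ can be chosen such that $\dot F\le-\frac m4|X|^2$. On $Z$ we have $F=F_0=\alpha\Phi$.

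c) *The metric.* We have $\nabla F=-G_0X+|X|^2w$, where $w=|X|^2\nabla\nu+4\nu\,DX^{\top}X$. The symmetric matrix

$$T=wX^{\top}+Xw^{\top}-\langle w,X\rangle I$$

satisfies $TX=|X|^2w$ and vanishes on $Z$. Hence, for every function $\kappa$, the symmetric matrix

$$G=G_0-T+\kappa\,\big(|X|^2I-XX^{\top}\big)$$

satisfies $GX=-\nabla F$.

On $Z$ we have $G=G_0$, which is positive definite. At a point outside $Z$, the matrix $|X|^2I-XX^{\top}$ is positive semidefinite with kernel $\mathbb RX$, and

$$\langle(G_0-T)X,X\rangle=-\dot F>0 .$$

So $G$ is positive definite there when $\kappa$ is large. At every point, positivity persists in a neighbourhood and for all larger values of $\kappa$. A partition of unity thus gives a continuous $\kappa_0$ such that every $\kappa\ge\kappa_0$ is suitable, and Whitney's theorem gives an analytic $\kappa\ge\kappa_0$.

Finally, $F$ and $G$ are polynomials in $v$, $\nu$, $\nabla\nu$, $\kappa$, $\Phi$ and its derivatives. They are therefore smooth, and analytic if $\Phi$ is. ∎

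In particular, the heavy ball is a gradient flow if and only if $\nabla^2\Phi<\frac{\alpha^2}4I$ at the critical points of $\Phi$. The curvature of $\Phi$ elsewhere plays no role.

For analytic $\Phi$, every bounded trajectory converges (Alvarez et al., 2002, for $\beta>0$; Haraux and Jendoubi, 1998, for $\beta=0$). The function $u=\dot x+\beta\nabla\Phi(x)$ satisfies

$$\dot u+\alpha u=(\alpha\beta-1)\nabla\Phi(x).\tag{4}$$

So $\dot x$ is bounded when $x$ is. If $x(t)\to x^*$, then (4) gives $\dot x(t)\to-\nabla\Phi(x^*)/\alpha$, and this limit must be $0$.

Near $x^*$ we can recover a Euclidean steepest descent in variables $(x,y)$, like that of $\Psi_{a,b}$. This works even in the borderline case $\alpha\beta=1$, where Theorem 2.1 may fail to apply.

**THEOREM 2.2** *Let $\Phi$ be analytic, and let $x$ be a trajectory of* (DIN) *converging to $x^*$. Assume that $x^*$ is overdamped or that $\alpha\beta\ge1$. Then there are an integer $k$, a function $\Psi$ analytic near $(x^*,0)\in\mathbb R^n\times\mathbb R^k$, and a curve $y(t)\to0$ such that, for large $t$,*

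$$\dot x=-\nabla_x\Psi(x,y),\qquad \dot y=-\nabla_y\Psi(x,y).$$

*Proof.* We first find a convergent curve $(x(t),s(t))$ which, for large $t$, is a gradient trajectory of an analytic function $F$ for an analytic metric $G$ defined near its limit. If $x^*$ is overdamped, we take $s=\dot x$, $F=F_0$ and $G=G_0$.

The remaining case is $\alpha\beta=1$. By (4), $u(t)=e^{-\alpha t}u_0$. With $s=e^{-\alpha t/2}$ we get

$$\dot x=-\beta\nabla\Phi(x)+s^2u_0,\qquad \dot s=-\tfrac\alpha2s .$$

Near $(x^*,0)$ this is the gradient flow given by

$$F=\beta\Phi(x)-s^2\langle u_0,x-x^*\rangle+\tfrac\alpha4s^2,\qquad G=|dx|^2+\Big(1-\tfrac4\alpha\langle u_0,x-x^*\rangle\Big)ds^2 .$$

In both cases, multiplying $F$ and $G$ by the same large constant leaves the flow unchanged and makes $G-|dx|^2$ positive definite near $(x^*,0)$. By the theorem of Janet (1926) and Cartan (1927), this analytic metric has a local analytic isometric embedding $\iota$ into some $\mathbb R^k$, with $\iota(x^*,0)=0$. Then $(x,s)\mapsto(x,\iota(x,s))$ embeds the metric $G$ isometrically onto an analytic submanifold of $\mathbb R^{n+k}$.

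Transport $F$ to this submanifold, and let $\Psi$ be its composition with the nearest-point projection. On the submanifold, $\nabla\Psi$ is tangent and equals the intrinsic gradient of $F$. So $y=\iota(x,s)$ has the required properties. ∎

## 3. Asymptotic behaviour of (DIN) in general

In this section $\Phi$ is analytic, and no condition is placed on $\alpha\beta$ or on the Hessian. In the proofs we take $x^*=0$ and $\Phi(0)=0$. We first show that a slow trajectory obeys the steepest descent equation up to a small relative error, even when its limit is underdamped.

**LEMMA 3.1** *Let $x$ be a trajectory converging to $x^*$. Suppose that $(x-x^*,\dot x)$ is not $O(e^{-ct})$ for any $c>0$. Then, for large $t$, $\nabla\Phi(x)\ne0$ and*

$$|\alpha\dot x+\nabla\Phi(x)|\le C\,|x-x^*|\,|\nabla\Phi(x)| .$$

*Proof.* The eigenvalues of (1) have negative real parts if $\lambda>0$. They are real with opposite signs if $\lambda<0$, and they are $0$ and $-\alpha$ if $\lambda=0$. So the centre subspace of $J$ is $\ker J$.

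By centre manifold theory (see Vanderbauwhede, 1989), the convergent solution $z=(x,\dot x)$ satisfies $|z-\hat z|=O(e^{-ct})$ for some solution $\hat z$ lying on a $\mathcal C^2$ local centre manifold. By hypothesis $\hat z$ is not constant, so $X(\hat z)\neq0$. The vector $X(\hat z)$ is tangent to the centre manifold, whose tangent space at $0$ is $\ker J$. Hence

$$|JX(\hat z)|\le C\,|\hat z|\,|X(\hat z)| .\tag{5}$$

It follows that $\frac{d}{dt}X(\hat z)=DX(\hat z)X(\hat z)=o(|X(\hat z)|)$. Thus $|X(\hat z)|$ eventually exceeds every decaying exponential, and so does $|\hat z|\ge c|X(\hat z)|$. The exponentially small difference $z-\hat z$ is therefore negligible in (5), which holds for $z$ with a larger constant.

Since $X(z)=(\dot x,\ddot x)$ and $JX(z)=(\ddot x,-H(0)\dot x-\Gamma(0)\ddot x)$, we obtain for large $t$

$$|\ddot x|+|H(0)\dot x|\le C|z||\dot x|,\qquad \dot x\ne0 .$$

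As $H(x)=H(0)+O(|x|)$, the equation (DIN) gives $|\alpha\dot x+\nabla\Phi(x)|\le C|z||\dot x|$. So $|\dot x|$ and $|\nabla\Phi(x)|$ are comparable. In particular $|z|\le C|x|$, and the estimate follows. ∎

The next statement is a perturbed form of the gradient conjecture. Results of this kind are due to Choi and Hung (2024) and to Do, Jentzen and Kuckuck (2026). We prove the version we need by the control function method of Kurdyka, Mostowski and Parusiński (2000).

Below, *subanalytic* means globally subanalytic. We use definable choice, cell decomposition, and the Puiseux expansion of subanalytic functions of one variable (see van den Dries and Miller, 1996). We also use the inequality of Kurdyka (1998):

> (K) Let $P$ be a subanalytic $\mathcal C^1$ function on a bounded open set, and let $a\in\mathbb R$. There are $c>0$ and $\vartheta\in[\frac12,1)$ such that $|\nabla P|\ge c|P-a|^\vartheta$ wherever $|P-a|$ is small enough.

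**PROPOSITION 3.1** *Let $f$ be analytic near $0\in\mathbb R^n$, with $f(0)=0$ and $\nabla f(0)=0$. Let $x(t)\to0$ be a $\mathcal C^1$ curve such that*

$$\nabla f(x)\ne0,\qquad |\dot x+\nabla f(x)|\le C|x||\nabla f(x)| .$$

*Then, on some interval $[t_0,+\infty)$, $f(x(t))$ is strictly decreasing and $x/|x|$ has finite length. There are $a>0$ and a rational $l\ge2$ such that $f(x(t))\sim a|x(t)|^l$. If $l=2$, then $x$ decays exponentially. If $l>2$, then*

$$|x(t)|\sim\big(al(l-2)t\big)^{-1/(l-2)} .$$

*Proof.* Write $x=r\theta$ with $|\theta|=1$. For large $t$ we have $\frac d{dt}f(x)\le-\frac12|\nabla f||\dot x|<0$, so $f(x(t))>0$. By (K),

$$r(t)\le\int_t^\infty|\dot x|\le Cf(x(t))^{1-\vartheta}.$$

Hence there is $L>0$ such that, for large $t$,

$$|\log f(x(t))|\le L\,|\log r(t)| .\tag{6}$$

On the set $\{f>0\}$, near $0$, define the subanalytic functions

$$A=r\,\partial_r\log f,\qquad b=\nabla_\theta\log f,\qquad B=|b|,\qquad W=\sqrt{A^2+B^2}=r|\nabla f|/f .$$

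A prime will denote differentiation along the curve with respect to the time $\tau$ given by $d\tau=fr^{-2}dt$. The hypothesis gives

$$(\log r)'=-A+O(r)W,\qquad \theta'=-b+O(r)W,\qquad(\log f)'=-(1+O(r))W^2 .\tag{7}$$

We call *band* a set $\Sigma(l,K)=\{|\log(f/r^l)|\le K\}$, with $l\ge2$ rational and $K>0$.

a) *The curve visits some band at arbitrarily large times.* Let $D=\{f>0,\ B\le4L\}$, and let $I_r$ be the set of values of $f$ on $D\cap\{|x|=r\}$. Choose a subanalytic family of unit vectors $\theta_r(y)$, $y\in I_r$, such that $r\theta_r(y)\in D$ and $f(r\theta_r(y))=y$.

By cell decomposition, $I_r$ splits into a bounded number of points and intervals on which the coordinates of $\theta_r$ are $\mathcal C^1$ and monotone. Differentiating in $y$ gives $1/y\le4L|\partial_y\theta_r|$. Hence $\int_{I_r}dy/y$ is bounded independently of $r$.

For small $r$, the set $I_r$ is thus a finite union of points and intervals whose endpoints are positive subanalytic functions of $r$, and the two endpoints of each interval have a bounded ratio. Each endpoint is equivalent to a multiple of some $r^l$, with $l\ge2$ because $f=O(r^2)$. So $D$ is covered near $0$ by finitely many bands.

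If the curve eventually stayed outside $D$, we would have $W>4L$, and (7) would give $|(\log r)'|\le-(\log f)'/(2L)$. Integrating and using (6) would yield $|\log r|\le C+\frac12|\log r|$, which is impossible as $r\to0$.

b) *In each band $\Sigma(l,K)$ there is a rational $\eta\in(0,\frac12)$ such that, for small $r$,*

$$|A-l|\le r^{2\eta}(1+B).\tag{8}$$

Let $e(r)$ be the supremum of $\min\{1,|A-l|/(1+B)\}$ over the points of the band with norm $r$, and put $e(r)=0$ if there are none. This function is subanalytic, so it suffices to show that it tends to $0$.

Otherwise the band contains a subanalytic arc $r\mapsto r\theta(r)$ on which $|A-l|\ge c(1+B)$. The Puiseux expansions give $r\,d\theta/dr\to0$ and

$$A+\Big\langle b,\,r\frac{d\theta}{dr}\Big\rangle=r\frac d{dr}\log f(r\theta(r))\longrightarrow l .$$

This is a contradiction, and (8) is proved.

c) *The ratio $f/r^l$ converges.* Let $\Sigma(l,K)$ be given by a), and apply b) to $\Sigma(l,K+2)$. Put

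$$q=\log(f/r^l),\qquad \rho=r^\eta,\qquad g=q+\rho .$$

While the curve is in this larger band, (7) and (8) give

$$(\log r)'=-l+O(\rho^2)(1+B),\qquad \theta'=-b+O(\rho^2)(1+B).\tag{9}$$

Hence

$$q'=(A-l)(\log r)'+\langle b,\theta'\rangle=-B^2+O(\rho^2)(1+B^2).$$

Since $\rho'=\eta\rho(\log r)'$, it follows that, for small $r$,

$$g'\le-c\,(B^2+\rho).\tag{10}$$

Since $\rho\to0$, at large times $g$ cannot cross either of the levels $\pm(K+1)$ upwards. By a), it lies strictly between them at arbitrarily large times. It therefore eventually stays between them, and it decreases strictly to a limit, which we call $\log a$. Thus $f/r^l\to a$, and (9) and (10) hold for all large times.

d) *The length of $\theta$ is finite.* Regard $P=f/r^l$ as a function of $(\theta,\rho)$, extended to $\frac12<|\theta|<2$ by homogeneity of degree $0$ in $\theta$. Along the curve $|\nabla_\theta P|=PB$, and by (8)

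$$|\partial_\rho P|=\frac{P\,|A-l|}{\eta\rho}\le C\rho(1+B).$$

So (K) gives $|q-\log a|^\vartheta\le C(B+\rho)$. Since $\vartheta\ge\frac12$, the positive function $\hat g=g-\log a$ satisfies $\hat g^{\vartheta}\le C(B+\sqrt\rho)$. With (10), this yields

$$(\hat g^{1-\vartheta})'\le-c\,(B+\sqrt\rho).$$

Hence $\int(B+\sqrt\rho)\,d\tau<\infty$, and (9) shows that $\int|\theta'|\,d\tau<\infty$.

e) *The rate.* By (9) and d), the function $(\log r)'+l$ is integrable in $\tau$. So $\tau\to\infty$ and $r\sim ce^{-l\tau}$. Moreover $dt/d\tau\sim r^{2-l}/a$. Integration gives $t\sim\tau/a$ if $l=2$, and $t\sim r^{2-l}/(al(l-2))$ if $l>2$. ∎

**THEOREM 3.1** *Let $\Phi$ be analytic, $\alpha>0$ and $\beta\ge0$. Let $x$ be a bounded nonconstant trajectory of* (DIN), *with limit $x^*$. Exactly one of the following holds.*

a) *There are a rational $l>2$, a number $a>0$ and a unit vector $\xi$ such that*

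$$x(t)-x^*=\Big(\frac{\alpha}{a\,l(l-2)\,t}\Big)^{1/(l-2)}(\xi+o(1)),\qquad \Phi(x(t))-\Phi(x^*)\sim a|x(t)-x^*|^l .$$

*On some interval $[t_0,+\infty)$, $\Phi(x(t))$ is strictly decreasing and $(x-x^*)/|x-x^*|$ has finite length.*

b) *There are $\mu_1>\mu>0$ such that $x(t)-x^*=\ell(t)+O(e^{-\mu_1t})$, where*

$$\ell(t)=e^{-\mu t}\Big(\xi_0+t\xi_1+\sum_j\big(a_j\cos\omega_jt+b_j\sin\omega_jt\big)\Big)$$

*is a nonzero solution of the equation linearized at $x^*$. The finite trigonometric sum is absent unless $x^*$ is underdamped.*

*Proof.* Suppose that $z=(x,\dot x)$ does not decay exponentially. By Lemma 3.1, Proposition 3.1 applies to $f=\Phi/\alpha$. Since $|z|\le C|x|$, the case $l=2$ is excluded, and we obtain a).

Otherwise, let $\mu>0$ be the supremum of the numbers $c$ such that $z=O(e^{-ct})$. It is finite because $z\ne0$ and $|\dot z|\le C|z|$. Choose $\mu_1\in(\mu,2\mu)$ so that no eigenvalue of $J$ has real part in $[-\mu_1,-\mu)$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections of $J$ for real parts below and above $-\mu_1$. The operator

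$$(Rp)(t)=\int_{t_0}^te^{(t-s)J}\Pi_-p(s)\,ds-\int_t^\infty e^{(t-s)J}\Pi_+p(s)\,ds\tag{11}$$

is a right inverse of $\frac d{dt}-J$. It is bounded for the norm $\sup_{t\ge t_0}e^{\mu_1t}|p(t)|$, uniformly in $t_0$.

Put $N(z)=X(z)-Jz=O(|z|^2)$. Then $z-RN(z)$ solves the linearized system and differs from $z$ by $O(e^{-\mu_1t})$. By the definition of $\mu$, it contains no mode with real part above $-\mu$, and it contains a nonzero one with real part $-\mu$. Its other modes are $O(e^{-\mu_1t})$. The form of $\ell$ is read from the blocks (1). ∎

## 4. The oscillation threshold

A trajectory converging to $x^*$ has a *limit direction* if $x(t)\ne x^*$ for large $t$ and $(x(t)-x^*)/|x(t)-x^*|$ converges.

**THEOREM 4.1** *Let $\Phi$ be analytic, $\alpha>0$ and $\beta\ge0$, and let $x^*$ be a critical point, degenerate or not. The following are equivalent.*

(i) *The point $x^*$ is not underdamped.*

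(ii) *Every nonconstant trajectory converging to $x^*$ has a limit direction.*

(iii) *Along every trajectory converging to $x^*$, the function $\Phi(x(t))$ is eventually monotone.*

*Proof.* Assume (i). In case a) of Theorem 3.1, both conclusions hold. In case b), we have $\ell(t)=e^{-\mu t}(\xi_0+t\xi_1)$, which gives the limit direction.

In case b) the solution $z$ lies on the stable manifold of the equilibrium, which is analytic. The restriction of $X$ to it has real negative eigenvalues. By the Poincaré–Dulac theorem (see Ilyashenko and Yakovenko, 2008), this restriction is polynomial and triangular in suitable analytic coordinates. In those coordinates, $z(t)$ is a polynomial in $t$ and in finitely many real exponentials. For large $t$, the function $\Phi(x(t))$ is therefore definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ (see van den Dries and Miller, 1996), and so it is eventually monotone. Thus (i) implies (ii) and (iii).

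Suppose now that $H(x^*)\xi=\lambda\xi$, with $|\xi|=1$ and $\Delta(\lambda)<0$. Then $\lambda>0$, and (1) has eigenvalues $-\mu\pm i\omega$ with $\mu,\omega>0$. Put $\ell(t)=e^{-\mu t}\cos(\omega t)\,\xi$ and $z_0=(\ell,\dot\ell)$, and choose $\mu_1$ and $R$ as in (11).

On the unit ball of the weighted norm, the map $p\mapsto RN(z_0+p)$ has size $O(e^{-(2\mu-\mu_1)t_0})$ and Lipschitz constant $O(e^{-\mu t_0})$. For large $t_0$ it has a fixed point. This gives a solution of (DIN) on $[t_0,+\infty)$ with

$$x(t)-x^*=e^{-\mu t}\big(\xi\cos\omega t+o(1)\big),\qquad \Phi(x(t))-\Phi(x^*)=\tfrac\lambda2e^{-2\mu t}\big(\cos^2\omega t+o(1)\big).\tag{12}$$

After a shift of time, it contradicts both (ii) and (iii). ∎

**COROLLARY 4.1** *Let $n\ge1$, $\alpha>0$ and $\beta\ge0$. The following are equivalent.*

(i) $\alpha\beta\ge1$.

(ii) *For every analytic $\Phi$ on $\mathbb R^n$, every bounded nonconstant trajectory of* (DIN) *has a limit direction.*

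(iii) *For every analytic $\Phi$ on $\mathbb R^n$, $\Phi(x(t))$ is eventually monotone along every bounded trajectory.*

*Proof.* If $\alpha\beta\ge1$, no critical point is underdamped. If $\alpha\beta<1$, take $\Phi=\frac\lambda2|x|^2$ with $\Delta(\lambda)<0$. In both cases apply Theorem 4.1. ∎

A trajectory with a limit direction could still oscillate at a finer scale. We call a trajectory converging to $x^*$ *non-oscillating* if, for every function $h$ analytic near $(x^*,0)$, the function $h(x(t),\dot x(t))$ is eventually positive, eventually negative or eventually zero. Every analytic function of the position and the velocity is then eventually monotone.

For steepest descent, the corresponding statement is the following.

> (NO) Let $\gamma$ solve $\dot\gamma=-\nabla\Psi(\gamma)$ in a Euclidean space and converge to a point near which $\Psi$ and $h$ are analytic. Then $h(\gamma(t))$ is eventually positive, eventually negative or eventually zero.

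This was long known as the non-oscillation conjecture. A proof is given in the preprint *Non-oscillation of real analytic gradient trajectories* (2026). We have not checked that proof, so we state (NO) as a hypothesis.

**THEOREM 4.2** *Assume* (NO), *and let $\alpha>0$, $\beta\ge0$.*

a) *If $\Phi$ is analytic, every trajectory of* (DIN) *converging to an overdamped critical point is non-oscillating.*

b) *All bounded trajectories of* (DIN) *are non-oscillating, for all analytic $\Phi$ on $\mathbb R^n$, if and only if $\alpha\beta\ge1$.*

*Proof.* If the limit is overdamped or if $\alpha\beta\ge1$, Theorem 2.2 provides $\Psi$ and $y$. We apply (NO) to the curve $(x,y)$ and the analytic function $h(x,-\nabla_x\Psi(x,y))$.

If $\alpha\beta<1$, some quadratic $\Phi$ has an underdamped minimizer. Along the trajectory (12), the function $\langle x(t)-x^*,\xi\rangle$ changes sign infinitely often. ∎

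**REMARKS.** 1. Theorem 4.2 b), taken in all dimensions, is equivalent to (NO) for potentials analytic on the whole space. Indeed, when $\alpha\beta=1$, every solution of $\dot x=-\beta\nabla\Phi(x)$ solves (DIN).

2. In Theorem 4.2 a), "overdamped" cannot be weakened to "not underdamped". Let $\alpha\beta<1$, let $\lambda_0$ be the smallest zero of $\Delta$, so that $\lambda_0>0$ and $\Delta'(\lambda_0)<0$, and take

$$\Phi(x_1,x_2)=\tfrac14x_1^4+\tfrac12(\lambda_0+x_1^2)x_2^2 .$$

All trajectories converge to $0$, and those that do so exponentially fill a three-dimensional manifold in $\mathbb R^4$. Choose a trajectory outside it with $x_2\not\equiv0$, and put $\lambda(t)=\lambda_0+x_1(t)^2$. Then

$$\ddot x_2+(\alpha+\beta\lambda)\dot x_2+(\lambda+\beta\dot\lambda)x_2=0,$$

so $x_2$ decays exponentially. Theorem 3.1 and Lemma 3.1 give $x_1^2\sim\alpha/(2t)$ and $\dot\lambda=O(t^{-2})$.

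The function $y=x_2\exp\big(\frac12\int(\alpha+\beta\lambda)\,dt\big)$ solves $\ddot y+Qy=0$, with

$$Q=-\tfrac14\Delta(\lambda)+\tfrac\beta2\dot\lambda\sim c/t .$$

By Sturm comparison, $x_2$ changes sign infinitely often. This oscillation is exponentially small. We do not know whether every oscillation of a bounded trajectory, for analytic $\Phi$ and $\alpha\beta<1$, is smaller than all powers of $1/t$.

3. Attouch, Bolte and Redont (2002) also replace the quadratic coupling by a closed $\varphi$-divergence $\overline{d_\varphi}$, and ask whether the resulting steepest descent stays in the open orthant. It does not for $\Phi(x)=x$ on $\mathbb R_+$, whatever $\varphi$ is. The energy $\Psi(x,y)=x+\overline{d_\varphi}(x,y)$ is convex, lower semicontinuous and positively homogeneous of degree one. By their Lemma 4.1 it is positive outside the origin, so $\Psi(z)\ge c|z|$. Along its subgradient flow, $\frac12\frac d{dt}|z|^2\le-\Psi(z)\le-c|z|$. Every trajectory therefore reaches the origin in finite time.
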